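\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Floquet gaps and the size of control sets for quasi-affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: }Consider a quasi-affine control system on $\mathbb{R}^d$ whose system matrices and input terms have norm at most one. Suppose that for all periodic controls the Floquet exponents of the homogeneous part have modulus at least $\gamma\in(0,1]$. For a constant system matrix this bounds the control sets by a power of $1/\gamma$. For $d\geq4$ and small $\gamma$ we construct such systems, with a scalar multiplicative control, whose control set has radius at least $\exp(c\gamma^{-n})$, where $n=\lfloor d/2\rfloor-1$. Conversely, the radius never exceeds $\exp(C\gamma^{-(4d-3)})$. Here $c$ and $C$ depend only on $d$, so the optimal power of $1/\gamma$ in the exponent grows linearly with the dimension. The same two powers bound, from below and above, the length of the periods on which the gap must be checked in order to guarantee hyperbolicity.

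\textbf{Key words. }quasi-affine control system, control set, Floquet exponent, dominated splitting, linear Hamiltonian system

\textbf{AMS subject classification.} 93B05, 34D09, 37D30

\section{Introduction}

This paper asks how large the control sets of a quasi-affine system can be when its Floquet exponents stay away from zero. The systems are
\begin{equation}
\dot{x}(t)=A(v(t))x(t)+B(v(t))u(t),\quad (u(t),v(t))\in U\times V, \label{sys}
\end{equation}
where $U\times V\subset\mathbb{R}^m\times\mathbb{R}^p$ is a compact convex neighborhood of the origin, $A:V\to\mathbb{R}^{d\times d}$ is affine, and $B:V\to\mathbb{R}^{d\times m}$ is continuous. Controls are measurable, and $\mathcal{V}$ is the set of all controls $v:\mathbb{R}\to V$. We call (\ref{sys}) \emph{normalized} if $\|A(v)\|\leq1$ and $\|B(v)u\|\leq1$ on $U\times V$. This can be arranged by scaling time and state. Let $X_v(t,s)$ be the principal fundamental solution of the homogeneous part $\dot x=A(v(t))x$. If $v$ has period $S$, its Floquet exponents are the numbers $S^{-1}\log|\mu|$, where $\mu$ is an eigenvalue of $X_v(S,0)$.

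Colonius, Santana, and Setti \cite[Section 4]{CSS} show that a controllable periodic linear system has, after autonomization, a unique control set with nonvoid interior, which is bounded exactly when $0$ is not a Floquet exponent. For quasi-affine systems they assume that no periodic $v$ has the exponent $0$. Under additional controllability and accessibility assumptions they obtain a unique control set $D$ with nonvoid interior, and up to closure $D$ is the union of the projected control sets of the periodic systems \cite[Theorem 7.2]{CSS}. Every member of this union is bounded. It is natural to ask how far the Floquet exponents also control the size of $D$.

Say that (\ref{sys}) has \emph{gap $\gamma$ up to period $T$} if, for every $v\in\mathcal V$ with a period in $(0,T]$, all Floquet exponents have modulus at least $\gamma$. It has \emph{gap $\gamma$} if this holds for every $T$. For $0<\gamma\leq1$ let $R_d(\gamma)$ be the supremum of $\|x\|$ over all points $x$ in control sets of normalized systems on $\mathbb{R}^d$ with gap $\gamma$. If $A$ is constant, its Schur form gives the bound $\|x\|\leq C\gamma^{-d}$. A polynomial bound also holds if all exponents have the same sign (Proposition \ref{prop_node}). The general case is very different. We prove that for $d\geq4$ and small $\gamma$
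\begin{equation}
\exp\left(c\,\gamma^{-(\lfloor d/2\rfloor-1)}\right)\leq R_d(\gamma)\leq\exp\left(C\,\gamma^{-(4d-3)}\right), \label{main}
\end{equation}
with $c,C>0$ depending only on $d$. The upper bound holds for all $d\geq1$ and $\gamma\in(0,1]$ and needs no controllability assumption. The lower bound is given by affine systems with scalar $v$ which satisfy all assumptions of \cite[Theorem 7.2]{CSS}. Thus that theorem has a quantitative counterpart, but no bound $\exp(C_d\gamma^{-N})$ with $N$ independent of the dimension is possible.

The upper bound uses the gap only up to period $C\gamma^{-(4d-3)}$, and this condition already excludes the exponent $0$ for all periods. The examples show that periods up to $c\gamma^{-(\lfloor d/2\rfloor-1)}$ do not suffice. We do not determine the exact power in (\ref{main}), and the constant $C$ is not explicit.

Earlier results in this direction are qualitative or start from stronger hypotheses. For affine systems, boundedness of the control set under uniform hyperbolicity is proved in \cite[Theorem 4.8]{CSS2}. Without a gap, stability for all periodic controls does not imply uniform stability (Morris \cite{Mor}), although it does in dimension at most three (Bochi and Morris \cite{BoM}). The closest work is by Kassel and Potrie \cite[Theorem 3.1]{KP}. For locally constant cocycles over subshifts of finite type, they show that a uniform gap between periodic exponents yields a dominated splitting. Their proof uses semisimplification and results of Abels, Margulis, and Soifer \cite{AMS} and Benoist \cite{Ben}, whose constants depend on the given semigroup. It ends with the singular value criterion of Bochi and Gourmelon \cite{BG}. Explicit estimates for the splitting in terms of singular value gaps are due to Blumenthal and Morris \cite{BlM} and Quas, Thieullen, and Zarrabi \cite{QTZ}. For the top exponent, estimates from eigenvalues with constants depending only on the dimension are given in Bochi \cite{Boc}.

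Our upper bound follows the outline of \cite{KP}. The additional ingredient is an induction over chains of semisimple Lie algebras, which makes the constants independent of the system. The examples show that such a hierarchy of scales really occurs. They also give a lower bound for the constants in the theorem of Kassel and Potrie (Remark \ref{rem_KP}).

Section \ref{S2} reduces the size of the control sets to an estimate for periodic solutions. Section \ref{S3} treats system matrices in a reductive Lie algebra and compares their singular values with Floquet multipliers. The upper bound is Theorem \ref{thm_upper} in Section \ref{S4}. Section \ref{S5}, which does not depend on Sections \ref{S3} and \ref{S4}, constructs the examples and proves the lower bounds in Theorem \ref{thm_lower}.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For $X\in\mathbb{C}^{d\times d}$ the singular values are $\sigma_1(X)\geq\dots\geq\sigma_d(X)$, and the moduli of the eigenvalues are $\rho_1(X)\geq\dots\geq\rho_d(X)$. The exterior power $\wedge^jX$ has norm $\sigma_1\cdots\sigma_j$ and spectral radius $\rho_1\cdots\rho_j$. Constants $c,C>0$ may change from line to line. In Sections \ref{S2}--\ref{S4} they depend only on $d$ and on the parameters $L\geq1$ and $b\geq0$, where these occur.

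\section{Preliminaries\label{S2}}

Here we introduce a gain which dominates the control sets, and we record how it behaves under perturbation and conjugation.

A \emph{family} is a continuous map $A:V\to\mathbb{C}^{d\times d}$, and $\|A\|:=\max_{v\in V}\|A(v)\|$. Its \emph{gain} $\Gamma(A)\in(0,\infty]$ is the least constant such that
\begin{equation}
\|x\|_\infty\leq\Gamma(A)\,\|\dot x-A(v(\cdot))x\|_\infty \label{gain}
\end{equation}
whenever $v\in\mathcal V$ and the Lipschitz function $x:\mathbb{R}\to\mathbb{C}^d$ have a common period. If there is no such constant, the gain is $\infty$.

A \emph{control set} of (\ref{sys}) is a maximal nonvoid set $D\subset\mathbb{R}^d$ with the following two properties: from each $x\in D$ some trajectory stays in $D$ for all $t\geq0$, and $D$ lies in the closure of the reachable set of each $x\in D$.

\begin{lemma}\label{lem_D}
If (\ref{sys}) is normalized and $\Gamma(A)<\infty$, then every control set lies in the closed ball of radius $\Gamma(A)$ around $0$, and no periodic $v$ has the Floquet exponent $0$.
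\end{lemma}

\begin{proof}
Let $x_0$ be in a control set $D$ and let $\delta>0$. Staying in $D$ for one unit of time and then steering back, we find a trajectory $\psi$ on $[0,S]$, $S\geq1$, with $\psi(0)=x_0$ and $\|\psi(S)-x_0\|\leq\delta$. Apply (\ref{gain}) to the $S$-periodic extension of $\psi(t)+(t/S)(x_0-\psi(S))$. This gives $\|x_0\|\leq(1+2\delta)\Gamma(A)$.

Now let $v$ be $S$-periodic with exponent $0$. There is a solution $x\neq0$ of the homogeneous part with $x(t+S)=\mu x(t)$ and $|\mu|=1$. For $l\geq1$ write $\mu^l=e^{\imath\vartheta}$ with $|\vartheta|\leq\pi$. The function $e^{-\imath\vartheta t/(lS)}x(t)$ is $lS$-periodic, so $\Gamma(A)\geq lS/\pi$ for all $l$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem_exp}
Let $\|A\|\leq L$ and $t_0>0$. If
\begin{equation}
\max\{\|X_v(t_0,0)x\|,\|X_v(-t_0,0)x\|\}\geq2\|x\|\text{ for all }v\in\mathcal V,\ x\in\mathbb{C}^d, \label{expand}
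\end{equation}
then $\Gamma(A)\leq t_0e^{Lt_0}$.
\end{lemma}

\begin{proof}
In (\ref{gain}) shift time so that $\|x(0)\|=\|x\|_\infty$. Variation of parameters gives $2\|x\|_\infty\leq\|x\|_\infty+t_0e^{Lt_0}\|\dot x-A(v)x\|_\infty$.
\end{proof}

\begin{lemma}\label{lem_gain}
Let $A,A'$ be families with $\|A\|,\|A'\|\leq L$ and $\Gamma(A)<\infty$.

(i) If $\|A-A'\|\leq1/(2\Gamma(A))$, then $\Gamma(A')\leq2\Gamma(A)$.

(ii) If $A$ and $A'$ are block lower triangular with the same diagonal blocks, then $\Gamma(A')\leq(2+\Gamma(A))^C$.

(iii) If $A'=g^{-1}Ag$ for an invertible matrix $g$, then $\Gamma(A')\leq(2+\Gamma(A))^C$, with $C$ independent of $g$.
\end{lemma}

\begin{proof}
Assertion (i) is immediate from (\ref{gain}).

(ii) Fix an $S$-periodic $v$. On $S$-periodic functions consider the operators $\mathcal L=\frac d{dt}-A(v)$ and $\mathcal L'=\frac d{dt}-A'(v)$, and their common block diagonal part $\mathcal L_0$. The three equations have the same Floquet multipliers, and $1$ is not among them since $\Gamma(A)<\infty$. Hence the three operators are invertible. The block diagonal part of $\mathcal L^{-1}$ is $\mathcal L_0^{-1}$, so $\|\mathcal L_0^{-1}\|\leq d\,\Gamma(A)$ on $L^\infty$. The assertion follows from
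\[
(\mathcal L')^{-1}=\sum_{i=0}^{d-1}\left(\mathcal L_0^{-1}(\mathcal L_0-\mathcal L')\right)^i\mathcal L_0^{-1}.
\]

(iii) Unitary conjugation preserves norms and gains. We may therefore assume $g=\mathrm{diag}(g_1,\dots,g_d)$ with $0<g_1\leq\dots\leq g_d$. For $M\geq1$ factor $g=\hat g\check g$ into positive diagonal matrices with $\check g_{i+1}/\check g_i=\min\{M,g_{i+1}/g_i\}$. Cut the coordinates into blocks after each $i$ with $g_{i+1}/g_i>M$. The entries of $\hat g$ are nondecreasing and constant on blocks. Hence $\hat A:=\hat g^{-1}A\hat g$ has the same diagonal blocks as $A$, and for $i<j$ in different blocks
\[
|A_{ij}|\leq|\hat A_{ij}|=|A'_{ij}|\,\check g_i/\check g_j\leq L/M,\qquad|\hat A_{ji}|\leq|A_{ji}|\leq L.
\]
Thus $A$ and $\hat A$ are within $dL/M$ of their block lower triangular parts, and all these families have norm at most $dL$. Take $M=2dL(2+2\Gamma(A))^C$, where $C\geq1$ is the constant of (ii) for the bound $dL$. Applying (i), (ii), and (i) again yields $\Gamma(\hat A)\leq M$. Since $A'=\check g^{-1}\hat A\check g$ and $\|\check g\|\|\check g^{-1}\|\leq M^{d-1}$, we get $\Gamma(A')\leq M^d$.
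\end{proof}

\begin{lemma}\label{lem_eig}
There is $C$ with the following property. If $\|A\|,\|A'\|\leq L$, $T\geq1$, and $\|A-A'\|\leq e^{-CT}$, then the fundamental solutions satisfy
\[
|\log\rho_i(X_v(t,0))-\log\rho_i(X'_v(t,0))|\leq e^{-T}\text{ for all }i,\ v\in\mathcal V,\ t\in[0,T].
\]
\end{lemma}

\begin{proof}
The two matrices $X,X'$ and their inverses have norm at most $e^{LT}$, and $\|X-X'\|\leq Te^{LT}\|A-A'\|$. By Bhatia \cite[Theorem VIII.1.5]{Bha} their eigenvalues can be paired at distance at most $4(\|X\|+\|X'\|)^{1-1/d}\|X-X'\|^{1/d}$. The same number bounds $|\rho_i(X)-\rho_i(X')|$. Since all $\rho_i$ are at least $e^{-LT}$, the assertion follows.
\end{proof}

\section{Families in reductive Lie algebras\label{S3}}

We first move a family into one of finitely many Lie algebras, keeping control of its norm and gain. Then we estimate singular values by Floquet multipliers for families which stay away from the subalgebras. All Lie algebras are complex.

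Let $\mathfrak s\subset\mathfrak{gl}_d(\mathbb{C})$ be semisimple, possibly zero. Decompose $\mathbb{C}^d$ into irreducible $\mathfrak s$-modules, and let $\mathfrak z$ consist of the matrices acting as a scalar on each summand. The Lie algebras $\mathfrak g=\mathfrak s\oplus\mathfrak z$ obtained in this way form finitely many conjugacy classes. Indeed, there are finitely many semisimple Lie algebras of dimension at most $d^2$, each with finitely many classes of $d$-dimensional representations. By Weyl's unitary trick each class has a member for which the summands are orthogonal and $\mathfrak s$ is closed under $Y\mapsto Y^*$. We fix one such member in each class and call it \emph{standard}. In a standard algebra $\mathfrak g^*=\mathfrak g$, and $\mathfrak s\perp\mathfrak z$ for the Frobenius inner product.

Let $\ell(\mathfrak s)$ be the largest length $\ell$ of a chain $0=\mathfrak s_0\subsetneq\dots\subsetneq\mathfrak s_\ell=\mathfrak s$ of semisimple subalgebras. Given such a chain in $\mathfrak{sl}_d(\mathbb{C})$, choose nested maximal compact subgroups of the corresponding connected groups. This gives a strictly increasing chain of closed connected subgroups in a conjugate of $\mathrm{SU}(d)$. By Burness, Liebeck, and Shalev \cite[Theorem 1]{BLS} the maximal length of such a chain is $2d-2$. Hence
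\begin{equation}
\ell(\mathfrak{sl}_d(\mathbb{C}))\leq2d-2. \label{length}
\end{equation}

The minimization in the next proof is a form of Mostow's decomposition \cite{Mos}.

\begin{lemma}\label{lem_normal}
Let $A$ be a family with $\|A\|\leq L$ and with values in a Lie algebra $\mathfrak h\subset\mathfrak{gl}_d(\mathbb{C})$ with Levi subalgebra $\mathfrak l$. Then there is a family $A'$ with values in a standard algebra $\mathfrak s\oplus\mathfrak z$, $\mathfrak s\cong\mathfrak l$, such that $X_v(t,0)$ and $X'_v(t,0)$ have the same eigenvalues for all $v$ and $t$, and
\[
\|A'\|\leq\sqrt dL,\qquad\Gamma(A)\leq(2+\Gamma(A'))^C.
\]
\end{lemma}

\begin{proof}
In an orthonormal basis adapted to a composition series, $\mathfrak h$ is block lower triangular with irreducible diagonal blocks. Taking the block diagonal part is a homomorphism $\pi$ on $\mathfrak h$. Its kernel is nilpotent, so it is injective on $\mathfrak l$. In each block the radical of $\mathfrak h$ acts by scalars (Fulton and Harris \cite[Proposition 9.17]{FH}), so $\mathfrak l$ acts irreducibly there. Hence $\pi(\mathfrak h)$ lies in a conjugate $\mathfrak g_1$ of a standard algebra $\mathfrak g=\mathfrak s\oplus\mathfrak z$ with $\mathfrak s\cong\mathfrak l$.

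The function $\|\log(g^*g)\|_F^2$ is proper on $\mathrm{GL}_d(\mathbb{C})$. It therefore has a minimizer $g$ on the closed set $\{g\mid g\mathfrak gg^{-1}=\mathfrak g_1\}$. Write $g=Qe^R$ with $Q$ unitary and $R$ Hermitian. For Hermitian $E\in\mathfrak g$ the curve $ge^{tE}$ stays in this set, and the derivative of the function along it at $t=0$ is $8\,\mathrm{tr}(RE)$. Thus $\mathrm{tr}(RE)=0$.

For $Y\in\mathfrak g$ the function $t\mapsto\|e^{tR}Ye^{-tR}\|_F^2$ is a sum of exponentials with nonnegative coefficients, so it is convex. Its derivative at $0$ is $2\,\mathrm{tr}(R[Y,Y^*])=0$. It follows that $\|Y\|_F\leq\|gYg^{-1}\|_F$. Therefore $A':=g^{-1}\pi(A)g$ satisfies $\|A'(v)\|\leq\|\pi(A(v))\|_F\leq\sqrt dL$. The eigenvalues of the fundamental solutions are unchanged, and the estimate for the gain follows from Lemma \ref{lem_gain}(iii) and (ii).
\end{proof}

Let $A$ have values in a standard algebra $\mathfrak g=\mathfrak s\oplus\mathfrak z$ with $\mathfrak s\neq0$. We call $A$ \emph{$\eta$-generating} if, for every proper subalgebra $\mathfrak h$ of $\mathfrak s$, some value $A(v)$ has Frobenius distance greater than $\eta$ from $\mathfrak h\oplus\mathfrak z$.

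The next lemma takes the place of the results from \cite{AMS,Ben} used in \cite{KP}. It relies on the \L ojasiewicz inequality: if $f$ is real analytic on an open set $\Omega$ and has a zero there, then on each compact subset of $\Omega$ one has $|f|\geq c\,\mathrm{dist}(\cdot,f^{-1}(0))^\alpha$ for some $c,\alpha>0$; cf. \cite[Section 6]{BiM}. This inequality is used in a similar way to escape from subgroups in de Saxc\'e \cite{Sax}.

\begin{lemma}\label{lem_close}
Let $A$ be $\eta$-generating with $\|A\|\leq L$ and $0<\eta\leq1/2$. For every $X=X_v(t,0)$ and $0\leq j\leq d$ there are $v'\in\mathcal V$ and $t'\in[0,1]$ such that $F=X_{v'}(t',0)$ satisfies
\[
\rho_1(FX)\cdots\rho_j(FX)\geq\eta^C\,\|\wedge^jX\|.
\]
\end{lemma}

\begin{proof}
Write $A=A^{\mathfrak s}+A^{\mathfrak z}$. The values of both parts have Frobenius norm at most $\sqrt dL$. Put $q=\dim\mathfrak s$. Among the values of $A^{\mathfrak s}$ choose a basis of their span whose determinant has maximal modulus, and repeat elements if necessary. By Cramer's rule this gives $v_1,\dots,v_q\in V$ such that every value of $A^{\mathfrak s}$ is a combination of the $A^{\mathfrak s}(v_i)$ with coefficients of modulus at most $1$.

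Give $\mathfrak s^q$ the norm $\sum_i\|Y_i\|_F$, and let $\mathcal N\subset\mathfrak s^q$ be the set of tuples which do not generate $\mathfrak s$. The tuple $Y^0:=(A^{\mathfrak s}(v_i))_i$ has distance at least $\eta$ from $\mathcal N$. Otherwise all values of $A^{\mathfrak s}$ would be within $\eta$ of a proper subalgebra.

Since $\mathfrak g^*=\mathfrak g$, we can fix an orthogonal decomposition of $\wedge^j\mathbb{C}^d$ into irreducible $\mathfrak g$-modules. They are invariant under $\wedge^jX$, so for one of them, say $W$, the restriction $X_W$ has norm $\|\wedge^jX\|$. By Schur's lemma $\mathfrak z$ acts on $W$ by scalars. Hence $W$ is irreducible under $\mathfrak s$.

Let $\Omega=\{Y\in\mathfrak s^q\mid\|Y_i\|_F<2\sqrt dL\text{ for all }i\}$. Fix $\tau\in(0,4^{-d}]$ so small that the action of each $e^{\tau Y_i}$, $Y\in\Omega$, on $W$ has the action of $\tau Y_i$ as its logarithm, given by the power series. Let $\Pi_\nu(Y)$ run through the actions on $W$ of all products of at most $(\dim W)^2$ factors $e^{\tau Y_i}$, including the empty product. They span the associative algebra generated by these factors, and this algebra contains the actions of the $Y_i$. If $Y\notin\mathcal N$, it equals $\mathrm{End}(W)$ by Burnside's theorem. In that case the linear map
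\[
\Phi_Y:\mathrm{End}(W)\ni Z\mapsto\left(\mathrm{tr}(\Pi_\nu(Y)Z)\right)_\nu
\]
is injective. Thus all zeros in $\Omega$ of the real analytic function $f(Y)=\det(\Phi_Y^*\Phi_Y)$ lie in $\mathcal N$. The \L ojasiewicz inequality, or compactness if there are no zeros, gives $f(Y^0)\geq\eta^C$. Only finitely many functions $f$ occur, so $C$ depends only on $d$ and $L$.

Since $\|\Phi_{Y^0}\|\leq C$, the least singular value of $\Phi_{Y^0}$ is at least $\eta^C$. Hence $|\mathrm{tr}(\Pi_\nu(Y^0)X_W)|\geq\eta^C\|\wedge^jX\|$ for some $\nu$. Let $F$ be the corresponding product of the matrices $e^{\tau A(v_i)}$. Its duration is at most $\tau(\dim W)^2\leq1$. On $W$ it acts as $\Pi_\nu(Y^0)$ times a scalar of modulus at least $c$. The spectral radius of an operator on $W$ is at least the modulus of its trace divided by $\dim W$, and the lemma follows.
\end{proof}

\section{Spectral bounds for the control sets\label{S4}}

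This section proves the upper bound in (\ref{main}). Throughout, $0<\gamma\leq1$ and $1\leq k\leq d-1$.

The first lemma is a finite-time version of the criterion in \cite{BG}; cf. \cite{BlM,QTZ} for related estimates. We give a proof, since we need the length of the time interval.

\begin{lemma}\label{lem_sv}
There is $C_1=C_1(d,L)$ with the following property. Let $\|A\|\leq L$, $K\geq1/\gamma$, and $t_0=C_1K/\gamma^2$. If
\begin{equation}
\sigma_k(X_v(t,0))\geq e^{\gamma t-K},\quad\sigma_{k+1}(X_v(t,0))\leq e^{K-\gamma t} \label{svgap}
\end{equation}
for all $v\in\mathcal V$ and $t\in[0,2t_0]$, then $\Gamma(A)\leq t_0e^{Lt_0}$.
\end{lemma}

\begin{proof}
We take $C_1\geq4$ and verify (\ref{expand}). Fix $v$ and abbreviate $X=X_v(t,s)$ and $A(t)=A(v(t))$. For $2K/\gamma\leq t-s\leq2t_0$ we have $\sigma_{k+1}(X)/\sigma_k(X)\leq e^{-\gamma(t-s)}\leq e^{-2}$. In this range let $P(t,s)$ be the orthogonal projection onto the span of the first $k$ left singular vectors of $X$.

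In a basis of left singular vectors, the entries of $\partial_s(XX^*)=-X(A(s)+A(s)^*)X^*$ are bounded by $2L\sigma_i\sigma_j$. The first order formula for spectral projections shows that $\partial_sP$ has vanishing diagonal blocks. For $i\leq k<j$ it bounds the entries $(i,j)$ and $(j,i)$ by $2L\sigma_i\sigma_j/(\sigma_i^2-\sigma_j^2)$. Hence $\|\partial_sP(t,s)\|\leq Ce^{-\gamma(t-s)}$, and
\[
\|P(t,-t_0)-P(t,0)\|\leq C\gamma^{-1}e^{-\gamma t}\text{ for }2K/\gamma\leq t\leq t_0.
\]
The function $\phi(t,s)=\log\|\wedge^kX_v(t,s)\|$ is $dL$-Lipschitz in $t$. In the range above it satisfies $\partial_t\phi(t,s)=\operatorname{Re}\mathrm{tr}(P(t,s)A(t))$ for almost all $t$. Integrating $\partial_t\phi(t,-t_0)-\partial_t\phi(t,0)$ over $[0,t_0]$ and using $e^{-K}\leq\gamma$, we get
\begin{equation}
|\phi(t_0,-t_0)-\phi(0,-t_0)-\phi(t_0,0)|\leq\frac{4dLK}\gamma+\frac{Ce^{-2K}}{\gamma^2}\leq\frac{C_0K}\gamma, \label{additive}
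\end{equation}
where $C_0$ does not depend on $C_1$.

Put $X_-=X_v(0,-t_0)$, $X_+=X_v(t_0,0)$, and $\beta=e^{K-\gamma t_0}\leq1/4$. Let $P_-=P(0,-t_0)$, and let $P_+$ project orthogonally onto the span of the first $k$ right singular vectors of $X_+$. Suppose that a unit vector $x$ violates (\ref{expand}). Then (\ref{svgap}) gives $\|P_+x\|\leq2\beta$ and $\|x-P_-x\|\leq2\beta$. Hence $\|P_+P_-x\|\leq8\beta\|P_-x\|$. Since $P_-$ has rank $k$, this implies $\|\wedge^k(P_+P_-)\|\leq8\beta$.

Replacing $\wedge^kX_-$ by $\wedge^k(P_-X_-)$, or $\wedge^kX_+$ by $\wedge^k(X_+P_+)$, causes a relative error of at most $\beta^2$. Therefore
\[
\|\wedge^k(X_+X_-)\|\leq10\beta\,\|\wedge^kX_+\|\,\|\wedge^kX_-\|.
\]
Together with (\ref{additive}) this gives $\gamma t_0\leq K+\log10+C_0K/\gamma$, which is false for $C_1=C_0+4$. Now Lemma \ref{lem_exp} applies.
\end{proof}

The induction needs a gap condition which survives small perturbations. We say that a family satisfies $\mathrm G(T,b)$ if
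\[
\rho_k(X_v(t,0))\geq e^{\gamma t-b}\text{ and }\rho_{k+1}(X_v(t,0))\leq e^{b-\gamma t}\text{ for all }v\in\mathcal V,\ t\in[0,T].
\]

\begin{proposition}\label{prop_ind}
For every $\ell\geq0$ there is $C=C(\ell,d,L,b)\geq1$ such that the following holds for all $T\geq C\gamma^{-(2\ell+1)}$. If $A$ has values in a standard algebra $\mathfrak s\oplus\mathfrak z$ with $\ell(\mathfrak s)\leq\ell$, has norm at most $L$, and satisfies $\mathrm G(T,b)$, then $\Gamma(A)\leq e^T$.
\end{proposition}

\begin{proof}
We use induction on $\ell$, for all $L$ and $b$ simultaneously. If $\mathfrak s=0$, then $A$ is diagonal in an orthonormal basis. Let $t_0=(b+2)/\gamma$ and $T\geq t_0$. Each diagonal entry of $X_v(s+t_0,s)$ has modulus at least $e^2$ or at most $e^{-2}$. By continuity the alternative does not depend on $s$. Thus (\ref{expand}) holds, and Lemma \ref{lem_exp} gives the assertion.

Now let $\ell\geq1$ and $\mathfrak s\neq0$. Put
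\[
T_1=C(\ell-1,d,2\sqrt dL,b+1)\,\gamma^{-(2\ell-1)},\qquad\eta=e^{-C_2T_1},
\]
where $C_2\geq1$ is a large constant, and suppose $T\geq T_1$.

\emph{Case 1: $A$ is not $\eta$-generating.} By orthogonal projection we obtain a family $A'$ with $\|A-A'\|\leq\eta$ and with values in $\mathfrak h\oplus\mathfrak z$, where $\mathfrak h\subsetneq\mathfrak s$ is a subalgebra. In particular $\|A'\|\leq2L$. For large $C_2$, Lemma \ref{lem_eig} shows that $A'$ satisfies $\mathrm G(T_1,b+1)$. A Levi subalgebra $\mathfrak l$ of $\mathfrak h$ is also one of $\mathfrak h\oplus\mathfrak z$, and $\ell(\mathfrak l)\leq\ell-1$. Lemma \ref{lem_normal} and the induction hypothesis give $\Gamma(A')\leq(2+e^{T_1})^C$. For large $C_2$ this is at most $1/(2\eta)$. Lemma \ref{lem_gain}(i) then yields $\Gamma(A)\leq e^{C_2T_1}$. This fixes $C_2$.

\emph{Case 2: $A$ is $\eta$-generating.} Let $X=X_v(t,0)$ with $0\leq t\leq T-1$. Take $F$ and $F'$ from Lemma \ref{lem_close} for $j=k+1$ and $j=k-1$, respectively. For both $FX$ and $F'X$ the product $\rho_1\cdots\rho_k$ is at most $e^{dL}\|\wedge^kX\|$. Hence
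\begin{align*}
\sigma_{k+1}(X)&=\frac{\|\wedge^{k+1}X\|}{\|\wedge^kX\|}\leq e^{dL}\eta^{-C}\rho_{k+1}(FX),\\
\sigma_k(X)&=\frac{\|\wedge^kX\|}{\|\wedge^{k-1}X\|}\geq e^{-dL}\eta^C\rho_k(F'X).
\end{align*}
The matrices $FX$ and $F'X$ are fundamental solutions for concatenated controls, over times in $[t,T]$. Thus $\mathrm G(T,b)$ implies (\ref{svgap}) on $[0,T-1]$ with $K=CT_1\geq1/\gamma$. If $T\geq2t_0+1$, where $t_0=C_1K/\gamma^2$, Lemma \ref{lem_sv} gives $\Gamma(A)\leq t_0e^{Lt_0}$.

In both cases $\Gamma(A)\leq e^T$ once $T\geq CT_1/\gamma^2$. This completes the induction.
\end{proof}

\begin{theorem}\label{thm_upper}
For every $d\geq1$ there is $C=C(d)$ with the following property. Let $0<\gamma\leq1$ and $T=C\gamma^{-(4d-3)}$. If system (\ref{sys}) is normalized and has gap $\gamma$ up to period $T$, then

(i) every control set lies in the closed ball of radius $e^T$ around the origin;

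(ii) no periodic $v\in\mathcal V$, of any period, has the Floquet exponent $0$.
\end{theorem}

\begin{proof}
Let $v\in\mathcal V$ and $0<t\leq T$. The restriction of $v$ to $[0,t)$ extends periodically, so $X_v(t,0)$ has no eigenvalue with modulus in $(e^{-\gamma t},e^{\gamma t})$. The same holds for the controls $\alpha v$, $\alpha\in[0,1]$. Hence the number of eigenvalues outside the unit circle is the same as for $e^{tA(0)}$, and it depends neither on $v$ nor on $t$.

It follows that the family $\tilde A=\mathrm{diag}(A,1,-1)$ in dimension $d+2$ satisfies $\mathrm G(T,0)$ for some $k\in\{1,\dots,d+1\}$. Its values lie in $\mathfrak{gl}_d(\mathbb{C})\oplus\mathbb{C}^2$, with Levi subalgebra $\mathfrak{sl}_d(\mathbb{C})$. Apply Lemma \ref{lem_normal}, and then Proposition \ref{prop_ind} with $\ell=2d-2$ and the least time $T'$ allowed there; cf. (\ref{length}). If $C(d)$ is large, then $T'\leq T$ and
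\[
\Gamma(A)\leq\Gamma(\tilde A)\leq(2+e^{T'})^{C'}\leq e^T,
\]
where $C'$ is the constant of Lemma \ref{lem_normal}. Both assertions follow from Lemma \ref{lem_D}.
\end{proof}

Superpolynomial growth can only occur for systems with exponents of both signs.

\begin{proposition}\label{prop_node}
Let (\ref{sys}) be normalized and $0<\gamma\leq1$. Suppose that the Floquet exponents of the periodic controls are all at most $-\gamma$, or all at least $\gamma$. Then every control set lies in the ball of radius $(C/\gamma)^C$, where $C=C(d)$.
\end{proposition}

\begin{proof}
Time reversal gives $\Gamma(-A)=\Gamma(A)$, so we may assume that the exponents are negative. For a bounded set of matrices, the maximal growth rates of the norms and of the spectral radii of products coincide (Berger and Wang \cite{BW}). Applied to $\{X_v(1,0)\mid v\in\mathcal V\}$, this shows that $\sup_{v,\,t\geq0}e^{\gamma t/2}\|X_v(t,0)x\|$ is finite. It defines a norm in which $X_v(t,0)$ contracts by $e^{-\gamma t/2}$. By John's ellipsoid theorem there is $g$ with $\|g^{-1}X_v(t,0)g\|\leq\sqrt d\,e^{-\gamma t/2}$ for $t\geq0$. Thus $A'=g^{-1}Ag$ has gain at most $2\sqrt d/\gamma$.

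For $v\in V$, the entries of $e^{tA'(v)}$ are bounded by $\sqrt d$ on $[0,1]$. They solve the scalar equation of order $d$ given by the characteristic polynomial of $A(v)$, whose coefficients are bounded by $2^d$. By compactness of this set of equations, their derivatives at $0$ are bounded by $C$. Hence $\|A'\|\leq C$, and Lemmas \ref{lem_gain}(iii) and \ref{lem_D} apply.
\end{proof}

\section{Examples with large control sets\label{S5}}

The examples come from linear Hamiltonian equations on $\mathbb{R}^{2n+2}$, $n\geq1$, with a scalar control $w(t)\in[0,1]$. Given $a\geq1$ and $r\geq1$, put
\[
a_j=ar^{j-1},\qquad\eta_j=e^{-a_j},\qquad\varepsilon=e^{-6a_{n+1}},\qquad\kappa_i=2^{-i},\qquad\kappa=\kappa_n.
\]
The number $a$ will be a large constant depending only on $n$, while $r$ will be of order $1/\gamma$. For $y=(y_0,\dots,y_n)$ and $z=(z_0,\dots,z_n)$ consider
\begin{equation}
\begin{aligned}
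\dot y_0&=(2w-1)y_0+z_0, &\dot z_0&=(1-2w)z_0-(1-w)\sum_{i=1}^n\eta_iz_i+\varepsilon y_0,\\
\dot y_i&=-\kappa_iy_i+\eta_i(1-w)y_0+z_i,\quad&\dot z_i&=\kappa_iz_i+wy_i,\qquad i=1,\dots,n.
\end{aligned}\label{ham}
\end{equation}
With $x=(y,z)$ this reads $\dot x=H_\varepsilon(w)x$, where
\[
H_\varepsilon(w)=\begin{pmatrix}M(w)&I\\ \mathrm{diag}(\varepsilon,w,\dots,w)&-M(w)^\top\end{pmatrix}
\]
and $M(w)$ is the lower triangular matrix defined by $\dot y=M(w)y+z$. The matrix $H_\varepsilon(w)$ is affine in $w$. For large $a$ we have $\|M(w)\|\leq2$ and $\|H_\varepsilon(w)\|\leq3$.

For complex solutions write $\hat y=(y_1,\dots,y_n)$, $J_i=\operatorname{Re}(y_i\bar z_i)$, and $J=J_0+\dots+J_n$. Then
\begin{equation}
\dot J=\|z\|^2+w\|\hat y\|^2+\varepsilon|y_0|^2. \label{flux}
\end{equation}
Estimating exponents by a monotone quadratic form is a classical method; cf. Wojtkowski \cite{Woj}. Here we have to show that $\log J$ grows at a rate of order at least $1/r$, although $\varepsilon$ is far smaller.

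The mechanism is the following. A peak of $y_0$ of height $e^h$ with $6a_j\leq h<6a_{j+1}$ excites the slow components $y_i$, $i\geq j$, which outlast the fast ones. The two groups are coupled only with strength $\eta_j$. This forces $\log J$ to change by an amount of order $a_j$ within a time of order $a_{j+1}=ra_j$. The next lemma gives the precise statement that we need.

\begin{lemma}\label{lem_peak}
If $a$ is large enough, depending only on $n$, the following holds for all $r\geq1$ and all controls $w$. Let $1\leq j\leq n$, $h\geq6a_j$, $N=e^{\kappa a_j/20}$, and $\mathcal I=[-1,2h/\kappa]$. Then no complex solution of (\ref{ham}) satisfies
\[
|y_0(0)|=e^h,\qquad|y_0(\pm1)|\leq e^{h+1/4},\qquad N^{-2}\leq J\leq N^2\text{ on }\mathcal I.
\]
\end{lemma}

\begin{proof}
Suppose that there is such a solution. In this proof constants depend only on $n$, and $f\asymp g$ means $cg\leq f\leq Cg$. Both $N$ and $e^h/N$ are as large as we wish if $a$ is large. By (\ref{flux}),
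\begin{equation}
\int_{\mathcal I}\left(\|z\|^2+w\|\hat y\|^2+\varepsilon|y_0|^2\right)dt\leq N^2. \label{diss}
\end{equation}
Together with (\ref{ham}) this bounds the $L^2(\mathcal I)$-norms of $z$ and $\dot z$ by $CN$. Hence
\begin{equation}
\|z(t)\|\leq CN\text{ on }\mathcal I. \label{zbound}
\end{equation}
We shall find $t_*\in\mathcal I$ with $J_i(t_*)\leq CN^{-4}$ for all $i$. For large $a$ this contradicts $J(t_*)\geq N^{-2}$.

\emph{Step 1: The solution after the peak.} For $|t|\leq1$ we have
\[
\left|y_0(t)-y_0(0)\exp\int_0^t(2w-1)\,d\sigma\right|\leq CN.
\]
The bounds on $y_0(\pm1)$ therefore give $\int_0^{\pm1}(2w-1)\,d\sigma\leq1/2$, that is,
\begin{equation}
\int_{-1}^0w\,d\sigma\geq\frac14,\qquad\int_0^1(1-w)\,d\sigma\geq\frac14. \label{wpeak}
\end{equation}
By (\ref{diss}) and the first inequality there is $s\in[-1,0]$ with $\|\hat y(s)\|\leq2N$. After multiplying the solution by a constant of modulus one, $y_0(s)$ is positive, and $y_0(s)\asymp e^h$. Let $\xi$ solve $\dot\xi=M(w)\xi$ with $\xi(s)=(y_0(s),0,\dots,0)$. Explicitly,
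\[
\xi_0(t)=y_0(s)\exp\int_s^t(2w-1)\,d\sigma,\qquad\xi_i(t)=\eta_i\int_s^te^{-\kappa_i(t-\sigma)}(1-w)\xi_0\,d\sigma.
\]

Consider $t\in\mathcal I$ with $t\geq1$ and $\int_1^tw\,d\sigma\leq1$. Then $\int_s^tw\,d\sigma\leq3$, so $\xi_0(\sigma)\asymp e^{h-\sigma}$ on $[s,t]$. Since $\kappa_i\leq1/2$ for $i\geq1$, the fundamental solution of $\dot\xi=M(w)\xi$ from $\sigma\in[s,t]$ to $t$ has norm at most $Ce^{-\kappa(t-\sigma)}$. For such $t$ we obtain
\begin{equation}
\xi_0(t)\asymp e^{h-t},\qquad\xi_i(t)\asymp\eta_ie^{h-\kappa_it}\ \ (i\geq1),\qquad\|y(t)-\xi(t)\|\leq CN. \label{profile}
\end{equation}
The lower bound for $\xi_i$ uses the second inequality in (\ref{wpeak}). The last estimate follows from (\ref{zbound}) by variation of parameters.

Define $\tau$ by $\max_{i\geq1}\eta_ie^{h-\kappa_i\tau}=N^4$, and put $t_*=\tau-a_j$. Since $N^4\leq e^{a_j}$ and $h\geq6a_j$,
\[
\frac h\kappa\geq\tau\geq\frac{h-2a_j}{\kappa_j}\geq\frac h{2\kappa_j}+a_j.
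\]
If $t\in[1,\tau]$ and $\int_1^tw\,d\sigma\leq1$, then (\ref{profile}) gives $\|\hat y\|\geq cN^4$ on $[1,t]$. By (\ref{diss}) this implies $\int_1^tw\,d\sigma\leq CN^{-6}<1$. By continuity we conclude that
\begin{equation}
\int_1^\tau w\,d\sigma\leq CN^{-6}, \label{wsmall}
\end{equation}
and that (\ref{profile}) holds on all of $[1,\tau]$. For $0\leq i<j$ we have $\kappa_it_*\geq2\kappa_jt_*\geq h$. Therefore
\begin{equation}
|y_i|\leq CN\text{ on }[t_*,\tau]\text{ for }0\leq i<j,\qquad\|\hat y(\tau)\|\leq CN^4. \label{ybound}
\end{equation}

\emph{Step 2: The components $i<j$.} For $1\leq i<j$ solve the equation for $z_i$ backward from $\tau$. By (\ref{zbound}), (\ref{wsmall}), and (\ref{ybound}),
\[
|z_i(t)|\leq CNe^{-\kappa(\tau-t)}+CN^{-5}\text{ on }[t_*,\tau].
\]
Since $\varepsilon\leq\eta_j$ and $\eta_i\leq\eta_j$ for $i\geq j$, it follows that on the same interval
\[
|\dot z_0-z_0|\leq C\left(Nw+Ne^{-\kappa(\tau-t)}+N^{-5}+N\eta_j\right).
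\]
Solve this backward from $\tau$ as well, using $\kappa\leq1/2$ and $\eta_j\leq e^{-\kappa a_j}=N^{-20}$. We find $|z_i(t_*)|\leq CN^{-5}$ for all $0\leq i<j$. By (\ref{ybound}), $J_i(t_*)\leq CN^{-4}$ for these $i$.

\emph{Step 3: The components $i\geq j$.} Let $\tau'=\tau+a_j/2\in\mathcal I$. The equation for $y_0$, with (\ref{zbound}) and (\ref{ybound}), gives $|y_0|\leq CNe^{a_j/2}$ on $[t_*,\tau']$. On this interval
\[
\dot J_i=|z_i|^2+w|y_i|^2+\eta_i(1-w)\operatorname{Re}(y_0\bar z_i)\geq-CN^2e^{-a_j/2}\geq-CN^{-18}.
\]
As $\tau'-t_*\leq CN$, we get $J_i(t_*)\leq J_i(t)+CN^{-4}$ for all $t\in[\tau,\tau']$. If $J_i(t)\leq0$ for one such $t$, we are done. Otherwise
\[
\frac d{dt}|z_i|^2=2\kappa_i|z_i|^2+2wJ_i\geq2\kappa|z_i|^2\text{ on }[\tau,\tau'].
\]
Then $|z_i(\tau)|\leq e^{-\kappa a_j/2}|z_i(\tau')|\leq CN^{-9}$, and (\ref{ybound}) gives $J_i(\tau)\leq CN^{-5}$. Again $J_i(t_*)\leq CN^{-4}$.
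\end{proof}

From now on $a=a(n)\geq2$ is fixed so that Lemma \ref{lem_peak} holds and $\|M(w)\|\leq2$.

\begin{proposition}\label{prop_gap}
There is $c_0=c_0(n)>0$ such that, for every $r\geq1$ and every periodic control $w$, all Floquet exponents $\lambda$ of (\ref{ham}) satisfy $|\lambda|\geq c_0/r$.
\end{proposition}

\begin{proof}
Let $S$ be a period of $w$. The fundamental solution is symplectic, so the exponents occur in pairs $\pm\lambda$, and we may assume $\lambda\geq0$. Choose a complex solution $x\neq0$ with $x(t+S)=\mu x(t)$ and $|\mu|=e^{\lambda S}$. Then $J(t+S)=e^{2\lambda S}J(t)$.

If $J$ were constant on some $[t,t+S]$, then $z$ and $y_0$ would vanish there by (\ref{flux}). This would give $\dot y_i=-\kappa_iy_i$, contrary to $|\mu|\geq1$. Hence $(e^{2\lambda S}-1)J(t)>0$ for all $t$, so $\lambda>0$ and $J>0$.

The function $f=\log J$ is continuous and nondecreasing, and it increases by $2\lambda S$ per period. Consider the periodic open set of those $t$ for which $f(t')-f(t)>6\lambda(t'-t)$ for some $t'>t$. By the rising sun lemma it has measure at most $S/3$ per period. The same holds for the analogous set defined with $t'<t$. We shift a point outside both sets to $0$ and scale the solution so that $J(0)=1$. Then
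\begin{equation}
|\log J(t)|\leq6\lambda|t|\text{ for all }t\in\mathbb{R}. \label{slow}
\end{equation}

Suppose that $\lambda<c_0/r$, where $c_0\leq\kappa^2/1440$ is to be chosen. Since $\lambda<\kappa/2$, the function $|y_0(t)|e^{-\kappa|t|/2}$ attains its maximum $m_0$ at some point $t_1$.

Assume first that $m_0\leq e^{6a}$. The solution is bounded on $(-\infty,0]$, so
\[
y_i(t)=\int_{-\infty}^te^{-\kappa_i(t-\sigma)}\left(\eta_i(1-w)y_0+z_i\right)d\sigma,\quad i\geq1.
\]
Moreover $\int_{-\infty}^1\|z\|^2dt\leq J(1)\leq e$. It follows that $\|y\|\leq C$ on $[0,1]$, with $C=C(n)$. There $J\geq1$, hence $\|z\|\geq1/C$. Now (\ref{flux}) and (\ref{slow}) give $e^{6\lambda}\geq J(1)\geq1+C^{-2}$. This is false if $c_0$ is small enough.

Assume next that $m_0>e^{6a}$. Then $h:=\log|y_0(t_1)|$ satisfies
\[
h>6a_1\geq12,\qquad|t_1|\leq2h/\kappa,\qquad|y_0(t_1\pm1)|\leq e^{h+1/4}.
\]
By (\ref{slow}),
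\begin{equation}
|\log J|\leq24\lambda h/\kappa\text{ on }[t_1-1,t_1+2h/\kappa]. \label{window}
\end{equation}
In particular $J\leq e^{h/2}$ there. On $[t_1,t_1+1]$, equations (\ref{ham}) and (\ref{flux}) give $|y_0|\geq e^{h-1}-e^{1+h/4}\geq e^{h-2}$. Using (\ref{flux}) again we get $\varepsilon e^{2h-4}\leq e^{h/2}$, so $h<\log(1/\varepsilon)=6a_{n+1}$.

Thus $6a_j\leq h<6a_{j+1}=6ra_j$ for some $j\in\{1,\dots,n\}$. The right-hand side of (\ref{window}) is then at most $144c_0a_j/\kappa\leq\kappa a_j/10$. After a time shift by $t_1$, this contradicts Lemma \ref{lem_peak}.
\end{proof}

We now add an input and consider normalized affine systems
\begin{equation}
\dot x=(A_0+v(t)A_1)x+u(t),\qquad v(t)\in[-1,1],\quad u(t)\in\mathbb{R}^d,\quad\|u(t)\|\leq1. \label{aff}
\end{equation}
They are locally accessible, and for every periodic $v$ they are controllable with unconstrained $u$. In the ball $\|x\|\leq1/2$ every velocity of norm at most $1/2$ is available. Hence this ball lies in a control set $D$. By maximality, $D$ contains every trajectory which starts and ends in the ball. If (\ref{aff}) has a positive gap, then all assumptions of \cite[Theorem 7.2]{CSS} hold, and $D$ is the unique control set with nonvoid interior.

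\begin{theorem}\label{thm_lower}
Let $d\geq4$ and $n=\lfloor d/2\rfloor-1$. There are $c,\gamma_0>0$, depending only on $d$, such that for every $\gamma\in(0,\gamma_0]$ the following holds.

(i) There is a normalized system (\ref{aff}) on $\mathbb{R}^d$ with gap $\gamma$ whose control set $D$ contains a point of norm at least $\exp(c\gamma^{-n})$.

(ii) Changing one entry of $A_0$ in this system by at most $\exp(-c\gamma^{-n})$, one obtains a normalized system which has gap $\gamma$ up to period $c\gamma^{-n}$, which has the Floquet exponent $0$ for some periodic $v$, and whose control set $D$ is unbounded.
\end{theorem}

\begin{proof}
It suffices to treat $d=2n+2$. For odd $d$ one appends the equation $\dot x_d=-x_d+u_d$.

(i) Let $r=c_0/(6\gamma)$, which is at least $1$ for small $\gamma$, and put
\[
A_0+vA_1=\tfrac13H_\varepsilon\left(\tfrac{1+v}2\right).
\]
The system is normalized, and by Proposition \ref{prop_gap} it has gap $c_0/(3r)=2\gamma$. Furthermore
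\[
\log(1/\varepsilon)=6ar^n=6a(c_0/6)^n\gamma^{-n}.
\]
Let $w=1$ for $t<0$ and $w=0$ for $t\geq0$. Let $\zeta$ solve $\dot\zeta=M(w)\zeta$ with $\zeta(0)=e_0:=(1,0,\dots,0)$. Then $\zeta(t)=e^te_0$ for $t\leq0$, and $\zeta$ decays exponentially as $t\to\infty$. Moreover $\zeta_0(t)=e^{-|t|}$, and $w\zeta_i\equiv0$ for $i\geq1$. Hence $x(t)=\varepsilon^{-1}(\zeta(t/3),0)$ solves (\ref{aff}) for
\[
v=2w-1,\qquad u(t)=-\tfrac13\left(0,e^{-|t|/3}e_0\right).
\]
This trajectory tends to $0$ as $t\to\pm\infty$, so it lies in $D$. It has $\|x(0)\|=1/\varepsilon$.

(ii) For large $S$, restrict the control $w$ from (i) to $[-S,S)$ and extend it periodically. Let $\varepsilon'\geq0$ be the infimum of
\[
\int_{-S}^S\left(\|\dot y-M(w)y\|^2+w\|\hat y\|^2\right)dt
\]
over real $2S$-periodic $H^1$-functions $y$ with $\int_{-S}^Sy_0^2\,dt=1$. Along a minimizing sequence $y_0$ is bounded in $H^1$. So is each $y_i$, since $\dot y_i+\kappa_iy_i$ is bounded in $L^2$. Thus there is a minimizer $y$. With $z=\dot y-M(w)y$, its Euler--Lagrange equation says that $(y,z)$ is a nontrivial periodic solution of $\dot x=H_{-\varepsilon'}(w)x$. Cutting off $\zeta$ near $\pm S$ gives test functions which show that $\varepsilon'\to0$ as $S\to\infty$. Fix $S$ with $\varepsilon'\leq\varepsilon$.

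Now replace $H_\varepsilon$ by $H_{-\varepsilon'}$. This changes one entry of $A_0$ by at most $\varepsilon$, and the new system is normalized. For some periodic $v$ its homogeneous part has a periodic solution $x$ with $\|x\|_\infty=1$, so $0$ is a Floquet exponent. For every scalar function $\alpha$ with compact support and $|\dot\alpha|\leq1$, the function $\alpha x$ is a trajectory with $u=\dot\alpha x$. It starts and ends at $0$, so $D$ is unbounded.

Finally let $T=C^{-1}\log(1/\varepsilon)$, with $C$ from Lemma \ref{lem_eig} for $L=1$. A control with a period at most $T$ also has a period in $[T/2,T]$. By that lemma its ordered Floquet exponents for the two systems differ by at most $2e^{-T}/T$. This is less than $\gamma$ if $\gamma$ is small. Hence the new system has gap $\gamma$ up to period $T$.
\end{proof}

Theorems \ref{thm_upper} and \ref{thm_lower} together prove (\ref{main}).

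\begin{remark}\label{rem_KP}
The example also limits every quantitative form of \cite[Theorem 3.1]{KP}. For $d=2n+2$ take the system in Theorem \ref{thm_lower}(i) and the symplectic matrices $G_\pm=\exp(A_0\pm A_1)$. They and their inverses have norm at most $e$. Every product of $l$ of them has $n+1$ eigenvalues of modulus at least $e^{\gamma l}$ and $n+1$ of modulus at most $e^{-\gamma l}$.

The vector $(e_0,0)$ lies in the unstable subspace of $H_0(1)$ and in the stable subspace of $H_0(0)$. These two matrices have norm at most $3$, and their spectra have distance at least $\kappa$ from the imaginary axis. So their stable and unstable projections change by at most $C\varepsilon$ on passing to $H_\varepsilon$. Consider the sequence which equals $G_+$ in the past and $G_-$ in the future. There the dominated splitting consists of the unstable subspace of $G_+$ and the stable subspace of $G_-$. For small $\gamma$ the angle between them is therefore at most $\exp(-c\gamma^{-n})$.
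\end{remark}

\end{document}
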